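# Is One Model Serving You? SEAM: Optimal Audits of Routing Dilution Without a Trusted Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM gateway dilutes its service when it sends a fraction $\epsilon$ of calls to a backend other than the advertised one. Existing audits detect this by comparison with a trusted copy of the advertised model. We prove that the copy is unnecessary when the gateway will continue a supplied prefix. A single backend produces the same distribution of text however the text is divided among calls, and a mixture generally does not. The resulting audit, SEAM, has false-positive probability at most $\alpha$ for every single backend, with no calibration. For distinguishable backends with weights $w_j$, the best power attainable with $m$ calls is exactly $1-(1-\alpha)\sum_jw_j^m$. If one of $M$ features separates two backends by $\Delta$ per symbol, the minimax number of generated symbols over a fixed alphabet is
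$$\Theta\Big(\min\Big\{\frac{\ln(M/\epsilon)}{\epsilon\Delta^2},\ \frac1{\epsilon^2\Delta^4}\Big\}\Big).$$
For $M$ polynomial in $1/\epsilon$, this matches an auditor who knows both backends exactly. Finally, calls of length three recover $\epsilon$ and both backends from the gateway alone.

## 1 Introduction

A client of an LLM gateway sees the returned text but not the model that wrote it. IRIS (Zhang, Zhang, and Qin 2026) studies a gateway that serves each call from the advertised model $P$ with probability $1-\epsilon$, and from a substitute $R$ otherwise. It fingerprints both models on labeled samples and uses the fingerprints to size an audit. Its analysis leaves three difficulties.

First, the guarantee rests on the reference. IRIS reports that certifying its cheap test takes thousands of trusted samples, and tens of thousands below $\epsilon\approx0.1$. The certificate concerns only the sampled configuration. Second, the optimal budget is unknown. At a fixed response length, IRIS proves that $\Omega(\epsilon^{-2})$ calls are needed whenever $\chi^2(R\|P)<\infty$, while its $1/\epsilon$ regime depends on a measured tail property. Third, a substitute that was never enrolled yields only a lower bound on $\epsilon$.

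We address all three by asking whether the gateway is consistent with itself. Stop a response partway and submit it as a prefix. A single autoregressive model continues as if nothing had happened. A diluting gateway draws its backend again. SEAM (**S**elf-**E**xamination of **A**utoregressive **M**ixtures) tests for the effect of that second draw.

**Contributions.**

- **An audit with no reference.** Its level holds in finite samples for every single backend, including every fixed choice of temperature, truncation, quantization and system prompt.
- **The exact call budget.** One text, cut at secret positions, attains the optimal power for every $m$ in the limit of long responses. Knowing $P$ and $R$ would add at most $\epsilon^m$ to that power (Thm. 1).
- **The minimax token budget.** We give matching bounds for auditors who know both backends, only the reference, or neither. The lower bounds allow adaptive prefixes and lengths. Once length can be chosen, the $\epsilon^{-2}$ regime arises only when the separating feature must be found among exponentially many (Thm. 2).
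- **Unmixing without enrollment.** The routing fraction and both next-symbol distributions can be estimated with polynomially many calls, with no Markov or parametric assumption (Thm. 3). Under rank conditions, identifiability extends to any number of backends (Prop. 4).

## 2 Related Work

**Auditing against a reference.** Model equality testing (Gao, Liang, and Guestrin 2025), the rank test of Zhu et al. (2026) and the methods studied by Cai et al. (2025) compare an endpoint with a trusted model. IRIS, KBF (Fang et al. 2026) and DFA (Miao et al. 2026) also estimate routing fractions for enrolled substitutes. API-TAIL (Mei et al. 2026) allows several honest configurations of the reference. Ventor-QTest (Wu et al. 2026) rescores the prefixes of long responses at a trusted endpoint. Our twin test has the same shape, with the suspect gateway in place of the trusted endpoint. Other audits compare an endpoint with its own past (Chauvin et al. 2026), or use exchangeability to check reasoning effort without a reference (Zhang, Zhang, and Liu 2026). We know of no earlier reference-free test for a stationary mixture of arbitrary backends.

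**Mixtures of coins.** The closest budget results are those of Jamieson, Haas, and Recht (2016), whose components produce i.i.d. samples. For a fixed number of flips per coin, they obtain the order $\ln(1/\epsilon)/(\epsilon\Delta^2)$ with known parameters. The first row of Thm. 2 is essentially theirs. With unknown parameters, they centre the null between the components to obtain an $\epsilon^{-2}\Delta^{-4}$ bound for short samples, and we borrow that centring. For coins, long samples remove this barrier. Our construction keeps it at every length and after every prefix.

**Prefix queries and latent variables.** Learning and testing with prefix queries usually treat a query as conditioning one distribution (Liu and Moitra 2024; Price et al. 2026). We use the failure of that interpretation for gateways. It is an instance of the distinction between conditioning and intervening, explained for sequence models by Ortega et al. (2021). Classical three-view identification assumes conditional independence (Allman, Matias, and Rhodes 2009), which text lacks. Our other ingredients are randomization tests (Fisher 1935), the truncated second-moment method (Ingster and Suslina 2003), and context-dependent random biases like those used in watermarking (Kirchenbauer et al. 2023).

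## 3 Problem Formulation

Fix a probe and an output alphabet $\Sigma$ of size $n\ge2$. A *backend* $p$ assigns a distribution $p(\cdot\mid x)$ on $\Sigma$ to every string $x\in\Sigma^*$. It continues $x$ with a string $y$ with probability
$$p(y\mid x)=\prod_t p(y_t\mid xy_{<t}).$$
A *gateway* consists of finitely many backends $p_j$ with weights $w_j>0$ summing to one.

**Observation model.** A call specifies a prefix $x$ and a length $L\ge1$. The gateway draws a fresh index $J\sim w$ and returns $L$ symbols from $p_J$. The response law is
$$Q(y\mid x)=\sum_jw_j\,p_j(y\mid x).$$
Dilution is the case $Q_\epsilon=(1-\epsilon)P+\epsilon R$. This is the routing model of IRIS, with continuation of a prefix added, as offered by completion endpoints and assistant prefill. Only text is returned.

An audit may be randomized and may choose each call using earlier responses. Its *call budget* $m$ and *token budget* $B$ are deterministic caps on the numbers of calls and generated symbols.

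**Audit goals.** An audit is *reference-free at level $\alpha$* if it flags every single-backend gateway with probability at most $\alpha$. We want it to miss a mixture with probability at most $\delta$, and then to recover the weights and backends.

**Proposition 1 (Restarts).**

(a) A reference-free level-$\alpha$ audit that uses only the empty prefix has power at most $\alpha$ against every gateway.

(b) With $D(y\mid x)=R(y\mid x)-P(y\mid x)$, all strings $x,y,z$ satisfy
$$Q_\epsilon(yz\mid x)-Q_\epsilon(y\mid x)\,Q_\epsilon(z\mid xy)=\epsilon(1-\epsilon)\,D(y\mid x)\,D(z\mid xy).\tag{1}$$

Continuation is therefore necessary, and Eq. (1) measures the signal it provides.

## 4 The SEAM Audit

SEAM has two modes. The seam test minimizes calls, and the twin test minimizes generated symbols. Both fix their budgets before the first call.

### 4.1 The Seam Test

Fix $m$, an integer $W\ge1$, and a partition of the text positions into $(m-1)W+1$ consecutive nonempty blocks. A *labeler* gives each block a label in $\{0,1\}$, as a function of that block and the preceding text. Let $\mathcal H$ be a finite set of labelers.

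**Algorithm 1 (Seam test).**

1. Divide the interior block boundaries into $m-1$ consecutive groups of $W$. Choose one boundary uniformly from each group. These are the *seams*.
2. Generate one text in $m$ calls. Each call continues the text so far, up to the next seam or the end.
3. Flag if, for some $h\in\mathcal H$, the first change of label occurs at a seam.

Say that $h$ *separates* backends $p$ and $r$ with error $\eta<1/2$ if they can be assigned opposite labels with the following property. For every block and every preceding text, a block generated by either backend receives that backend's label with probability at least $1-\eta$.

**Proposition 2 (Seam guarantee).** The seam test is reference-free at level $|\mathcal H|/W$. If each pair of the gateway's backends is separated with error $\eta$ by some member of $\mathcal H$, then
$$\mathbb P(\text{miss})\le\mathbb P(\text{all $m$ calls use one backend})+mW|\mathcal H|\eta.$$
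This bound also holds for routers that choose each call's backend from the request and the whole history.

For example, suppose a $[0,1]$-valued statistic of the next symbol always has conditional mean at most $\tau-\Delta/2$ under $p$ and at least $\tau+\Delta/2$ under $r$. Comparing its block average with $\tau$ gives $\eta=e^{-\ell\Delta^2/2}$ on blocks of length $\ell$, by the Azuma–Hoeffding inequality.

### 4.2 The Twin Test

A *feature* is a function $f:\Sigma^*\times\Sigma\to[0,1]$, such as the indicator that a symbol repeats its predecessor. Fix a set $\mathcal F$ of at most $M$ features, a target rate $\rho$ and a margin $\gamma$. Put
$$N=\Big\lceil\frac{\ln(2/\delta)}\rho\Big\rceil,\qquad L=\Big\lceil\frac8{\gamma^2}\ln\frac{2NM}{\min\{\alpha,\delta\}}\Big\rceil .$$

**Algorithm 2 (Twin test).** Repeat the following $N$ times.

1. Request a response $a_1\dots a_L$ from the empty prefix.
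2. For each $t$, request one symbol $a'_t$ after the prefix $a_{<t}$.
3. Flag if, for some $f\in\mathcal F$,
$$S(f)=\frac1L\sum_{t=1}^L\big[f(a_{<t},a_t)-f(a_{<t},a'_t)\big]\ge\frac\gamma2 .$$

For a response served by $p_J$, define its *drift* by
$$e(f)=\frac1L\sum_{t=1}^L\sum_{a\in\Sigma}\big[p_J(a\mid a_{<t})-Q(a\mid a_{<t})\big]f(a_{<t},a).$$

**Proposition 3 (Twin guarantee).** The twin test generates $2NL$ symbols and is reference-free at level $\alpha$. It has power at least $1-\delta$ against every gateway with $\mathbb P(\max_{f\in\mathcal F}e(f)\ge\gamma)\ge\rho$.

The guarantee does not depend on $n$ or on the number of backends. A block of tokens may therefore be treated as one symbol.

## 5 Audit Sample Complexity

We now show that these budgets are optimal, and then turn to estimation. The supplement contains all proofs.

### 5.1 Calls

Call two backends *distinguishable* if, after every prefix, the total variation (TV) distance between their length-$L$ continuations tends to one as $L\to\infty$.

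**Theorem 1 (Exact call budget).** Fix $m\ge1$ and $\alpha\in(0,1)$.

(a) Every reference-free level-$\alpha$ audit with $m$ calls has power at most
$$1-(1-\alpha)\sum_jw_j^m .\tag{2}$$

(b) Let $\mathcal M$ be any countable set of backends. There is one sequence of reference-free level-$\alpha$ audits, each with $m$ calls, whose power tends to (2) against every gateway with pairwise distinguishable backends in $\mathcal M$.

(c) An $m$-call audit that knows $P$ and $R$, and needs level $\alpha$ only under $P$, has power at most $1-(1-\alpha)(1-\epsilon)^m$ against $Q_\epsilon$.

As $\epsilon\to0$, the optimal budget is thus $(1+o(1))\,\epsilon^{-1}\ln\frac{1-\alpha}\delta$ calls for $\alpha+\delta<1$, with or without a reference. The set $\mathcal M$ may contain every backend described by a finite program. Part (b) makes no efficiency claim in that generality; Prop. 2 gives explicit lengths for given labelers.

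### 5.2 Tokens

A feature $f$ is a *$\Delta$-witness* for $(P,R)$ if
$$\sum_{a\in\Sigma}\big[R(a\mid x)-P(a\mid x)\big]f(x,a)\ge\Delta\quad\text{for every }x.$$
Some witness exists exactly when the two next-symbol distributions are always at TV distance at least $\Delta$.

The auditor receives $\epsilon$, $\Delta$ and a set $\mathcal F$ of at most $M$ features. It must flag $Q_\epsilon$ with probability at least $2/3$ whenever $\mathcal F$ contains a $\Delta$-witness. If it is given $P$, it must have level $1/3$ under $P$. Otherwise it must be reference-free at level $1/3$. The *minimax token budget* is the least $B$ that suffices for every such $\mathcal F$ and every choice of the given backends.

**Theorem 2 (Minimax token budget).** Let $0<\epsilon\le1/2$, $0<\Delta\le1/64$ and $M\ge1$. Up to factors depending only on $n$, the minimax token budgets are as follows.

| Backends known exactly | Token budget |
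|---|---|
| $P$ and $R$ | $\dfrac{\ln(1/\epsilon)}{\epsilon\Delta^2}$ |
| $P$ only | $\min\Big\{\dfrac{\ln(M/\epsilon)}{\epsilon\Delta^2},\ \dfrac1{\epsilon^2\Delta^2}\Big\}$ |
| Neither | $\min\Big\{\dfrac{\ln(M/\epsilon)}{\epsilon\Delta^2},\ \dfrac1{\epsilon^2\Delta^4}\Big\}$ |

If $\mathcal F$ is the set of all features, the last two settings need $\Theta(\epsilon^{-2}\Delta^{-2})$ and $\Theta(\epsilon^{-2}\Delta^{-4})$ *calls* respectively, even when responses may be arbitrarily long.

A perfect reference therefore saves only a constant factor while $\ln M=O(1/\epsilon)$, and it never saves more than a factor of order $\Delta^{-2}$. The last assertion also shows that the convergence in Thm. 1(b) cannot be uniform over all distinguishable pairs.

The main difficulty is the lower bound. The auditor knows $\mathcal F$ and can search infinitely many prefixes for one at which the candidate witnesses happen to agree. We construct backends whose next $u$ symbols depend on the prefix through only $O(u)$ bits, but on exponentially many independent random signs. This makes their correlations small after all prefixes at once.

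### 5.3 Unmixing

**Theorem 3 (Three symbols suffice).** Let $\epsilon_0,\Delta>0$ be given. Suppose that $\epsilon\in[\epsilon_0,\frac12-\epsilon_0]$, and that the next-symbol distributions of $P$ and $R$ are at TV distance at least $\Delta$ after every prefix. Fix a prefix $x$ and $\eta,\delta\in(0,1)$. Then
$$\mathrm{poly}(n,1/\epsilon_0,1/\Delta,1/\eta)\cdot\ln(2/\delta)$$
calls to $Q_\epsilon$, each of length at most three, suffice to estimate $\epsilon$ and all the numbers $P(a\mid x)$ and $R(a\mid x)$, $a\in\Sigma$, within $\eta$ with probability at least $1-\delta$.

In particular, within this class the gateway determines $(\epsilon,P,R)$. Several substitutes can also be identified.

**Proposition 4 (Several diluents).** Consider a gateway with $K$ backends, all with positive next-symbol probabilities. Fix a prefix $x$ and put $\pi_j(z)=p_j(z\mid x)$ for $z\in\Sigma^*$. Assume:

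1. The vectors $(p_j(x''\mid x'))_{j\le K}$, over all splittings $x=x'x''$, span $\mathbb R^K$.
2. For every $z$, the functions $p_j(\cdot\mid xz)$ on $\Sigma^*$ are linearly independent.
3. The constant $1$ and the $K(K-1)$ functions $\pi_i/\pi_j$, $i\ne j$, are linearly independent.

Then every gateway with at most $K$ backends and the same response laws has the same pairs $(w_j,\pi_j)$, up to order.

## 6 Conclusion

A gateway that continues prefixes supplies its own control sample. For detecting dilution, that sample is as useful as a trusted reference over a wide range of parameters, and it also reveals the routing fraction and the backends.

The scope is limited in three ways.

- SEAM tests whether one backend is serving. Whole-stream substitution, and routing that keeps all continuations of a text on one backend, still require a reference.
- The null requires supplied and generated prefixes to be treated alike. Hidden reasoning, unstable tokenization, penalties applied only to generated tokens, and honest balancing across unequal replicas can all violate it.
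- The token budget counts generated symbols, with lengths declared in advance. It does not charge for prefixes.

The results are theoretical, and we report no experiments.

# Supplementary Material: Proofs

## S1 Proof of Prop. 1 (restarts)

**(a)** Define $q(a\mid x)=Q(xa\mid\varnothing)/Q(x\mid\varnothing)$, with an arbitrary choice where the denominator vanishes. Then $q$ is a backend, and $q(y\mid\varnothing)=Q(y\mid\varnothing)$ for all $y$. The audit's transcript has the same law under the gateway as under $q$.

**(b)** The left side of (1) is the covariance of $p_J(y\mid x)$ and $p_J(z\mid xy)$. For a two-point index $J$, this covariance equals the right side. ∎

## S2 Proofs of Prop. 2 and Thm. 1 (calls)

**Level of the seam test.** Under a single backend $p$, the text has law $p(\cdot\mid\varnothing)$ for every choice of seams. The text and the seams are therefore independent. Given the text, the first label change of $h$, if there is one, is a fixed boundary. It is a seam with probability $1/W$. A union bound over $\mathcal H$ gives the level.

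**Power of the seam test.** Call a block *misread* if some $h\in\mathcal H$ that separates its backend from another backend gives it the wrong label. Condition on the seams, the preceding history and the backend serving the block. The block is then misread with probability at most $|\mathcal H|\eta$, whatever the routing rule. There are at most $mW$ blocks.

Suppose no block is misread, and the first change of backend is from $p$ to $r$. A labeler separating them gives $p$'s label to every block before that seam, and $r$'s label to the next block. The test flags. This proves Prop. 2.

**Parts (a) and (c).** Draw the routing indices $J_1,\dots,J_m$ in advance. With probability $w_j^m$ they all equal $j$. Conditionally on this event, the transcript has its law under the single backend $p_j$, so the audit accepts with probability at least $1-\alpha$. Summing these disjoint events proves (a). Keeping only the event for $P$ proves (c).

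**Part (b).** Enumerate $\mathcal M$. For an integer $k>1/\alpha$, consider the distinguishable pairs among its first $k$ members. There are at most $k^2$. Put $W=k^3$ and $\eta=1/(mk^6)$.

Choose the block lengths successively. Only finitely many texts can precede the next block. We can therefore make it long enough that every considered pair has continuation distance at least $1-\eta$ after every such text. For each pair, label a block by the backend under which it is more likely. The two error probabilities sum to at most $\eta$.

By Prop. 2, this seam test has level at most $1/k$. Once the gateway's backends are among the first $k$, it misses with probability at most $\sum_jw_j^m+1/k$. Flag also when an independent coin of probability $\alpha-1/k$ comes up. The combined audit has level $\alpha$, and its miss probability is at most
$$\Big(1-\alpha+\frac1k\Big)\Big(\sum_jw_j^m+\frac1k\Big).$$
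Let $k\to\infty$ and apply (a). ∎

## S3 Proof of Prop. 3 (twin test)

Fix a repetition and a feature $f$. Given $J$, $a_{<t}$ and $a'_{<t}$, the symbols $a_t$ and $a'_t$ have laws $p_J(\cdot\mid a_{<t})$ and $Q(\cdot\mid a_{<t})$. Thus $L(S(f)-e(f))$ is a sum of martingale differences, each with conditional range of length at most two.

By Azuma–Hoeffding, each of the events $S(f)-e(f)\ge\gamma/2$ and $S(f)-e(f)\le-\gamma/2$ has probability at most
$$e^{-L\gamma^2/8}\le\frac{\min\{\alpha,\delta\}}{2NM}.$$
Under a single backend, $e(f)=0$. A union bound over repetitions and features gives the level.

Under the alternative, some repetition has $\max_fe(f)\ge\gamma$, except with probability $(1-\rho)^N\le\delta/2$. No downward deviation of $\gamma/2$ occurs, except with probability $\delta/2$. Outside these two exceptions, the test flags. ∎

## S4 Proof of Thm. 2 (tokens)

An audit for a lower row of the table also solves the rows above it. Upper bounds therefore pass up the table, and lower bounds pass down.

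**Step 1 (upper bounds).** A response served by $R$ has drift at least $(1-\epsilon)\Delta\ge\Delta/2$ in a witness. Prop. 3, with $\rho=\epsilon$ and $\gamma=\Delta/2$, gives
$$B=O\big(\ln(M/\epsilon)/(\epsilon\Delta^2)\big).$$
An auditor who knows $P$ and $R$ can pick a witness and take $M=1$.

The empirical distribution of $k$ samples on $d$ points has expected TV error at most $\frac12\sqrt{d/k}$. The first-symbol laws of $P$ and $Q_\epsilon$ are at distance at least $\epsilon\Delta$. If $P$ is known, $O(n/(\epsilon\Delta)^2)$ one-symbol calls therefore suffice.

Without $P$, compare two symbols generated in one call with two symbols generated in successive calls. Under a single backend the laws agree. Under dilution, Eq. (1) makes their distance
$$\tfrac12\epsilon(1-\epsilon)\sum_a|D(a\mid\varnothing)|\sum_b|D(b\mid a)|\ge2\epsilon(1-\epsilon)\Delta^2\ge\epsilon\Delta^2 .$$
Hence $O(n^2/(\epsilon^2\Delta^4))$ calls of length at most two suffice. These last two tests do not use $\mathcal F$.

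**Step 2 (hard instances).** We work on $\{-1,1\}$. For a larger alphabet, let the backends and features read every other symbol in a prefix as $1$, and let the backends emit only $\pm1$. Put $\theta=2\Delta\le1/32$.

For a sign function $s:\{-1,1\}^*\to\{-1,1\}$ and $|\beta|\le\theta$, define
$$U_{s,\beta}(a\mid x)=\tfrac12\big(1+\beta s(x)a\big).$$
The null is the uniform backend $U$. The alternative $Q_s$ mixes $P=U_{s,\beta_P}$ and $R=U_{s,\beta_R}$ with routing fraction $\epsilon$. We use two constructions, each with a signal size $\mu$:

| Construction | $\beta_P$ | $\beta_R$ | $\mu$ |
|---|---|---|---|
| $P$ known | $0$ | $\theta$ | $\epsilon\theta$ |
| Reference-free | $-\epsilon\theta$ | $(1-\epsilon)\theta$ | $\epsilon\theta^2$ |

In both, $f_s(x,a)=\mathbf 1\{a=s(x)\}$ is a $\Delta$-witness. Below, $\beta$ is random, equal to $\beta_R$ with probability $\epsilon$ and to $\beta_P$ otherwise. In both constructions $\mathbb E\beta^2\le\epsilon\theta^2$.

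A successful audit must put TV distance at least $1/3$ between its transcript law under $U$ and any average of its transcript laws under admissible alternatives.

**Step 3 (both backends known).** Use the first construction with $s\equiv1$. For a call of length $L$, put $z=\theta^2L$. The response laws satisfy $Q_s\ge(1-\epsilon)U$ and $\chi^2(R\|U)=(1+\theta^2)^L-1\le e^z-1$. Using also $\mathrm{KL}\le\chi^2$, we get
$$\mathrm{KL}(U\|Q_s)\le\min\{2\epsilon,\ 2\epsilon^2(e^z-1)\}\le\frac{2\epsilon z}{z_0},\qquad z_0=\ln(1+1/\epsilon).$$
For $z\ge z_0$ the last inequality uses the first term. For $z\le z_0$ it uses convexity, which gives $e^z-1\le z/(\epsilon z_0)$.

By the chain rule, the transcript divergence is at most $2\epsilon\theta^2B/z_0$. Pinsker's inequality then requires
$$B\ge\frac{\ln(1+1/\epsilon)}{9\epsilon\theta^2}.\tag{3}$$

**Step 4 (small correlation after every prefix).** For a call $(x,L)$ with response $a$, the likelihood ratio of $Q_s$ to $U$ is
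$$\lambda_s=\mathbb E_\beta\prod_{t=1}^L\big(1+\beta s(xa_{<t})a_t\big).$$

**Lemma 1.** There are a distribution on sign functions and an absolute constant $C_0$ with the following property, in either construction. For independent draws $s,s'$, there is a variable $Y=Y(s,s')\ge0$ such that
$$\mathbb E_U[\lambda_s\lambda_{s'}]\le1+Y\quad\text{for all }x\text{ and }L,$$
and $\mathbb E e^{mY}\le e^{C_0m\mu^2}$ whenever $0\le C_0m\mu^2\le1$.

*Proof.* We define the signs, expand the correlation by depth, and bound each depth uniformly over prefixes.

*(i) The signs.* For each level $k\ge0$, take a table
$$\sigma_k:(\mathbb Z/2^{k+2}\mathbb Z)\times\{-1,1\}^{2^k}\to\{-1,1\}.$$
All entries of all tables are independent and uniform. For a string $y$ with $|y|\ge2^{k+1}-1$, let $\omega_k(y)$ consist of its symbols at distances $2^k,\dots,2^{k+1}-1$ from the end. The last symbol has distance one. Set
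$$s(y)=\prod_{k:\ 2^{k+1}-1\le|y|}\sigma_k\big(|y|\bmod2^{k+2},\ \omega_k(y)\big).$$

*(ii) Expansion by depth.* For $a\in\{-1,1\}^u$, put
$$A_u(s)=\mathbb E_\beta\Big[\beta\prod_{t=1}^u\big(1+\beta s(xa_{<t})a_t\big)\Big].$$
Appending a symbol $a_{u+1}$ changes $\lambda_s$ by $A_u(s)\,s(xa)\,a_{u+1}$. Under $U$, this symbol is an independent uniform sign, so the cross terms vanish. Hence
$$\mathbb E_U[\lambda_s\lambda_{s'}]=1+\sum_{u=0}^{L-1}X_u(x),\qquad X_u(x)=\mathbb E_a\big[A_u(s)A_u(s')\,s(xa)s'(xa)\big],\tag{4}$$
where $a$ is uniform on $\{-1,1\}^u$.

In the first construction, $|A_u|\le\epsilon\theta(1+\theta)^u$. In the second, $A_u$ is $\epsilon(1-\epsilon)\theta$ times the difference between the products at $\beta_R$ and at $\beta_P$. By the mean value theorem, that difference is at most $\theta u(1+\theta)^{u-1}$ in absolute value. In both cases,
$$|A_u(s)A_u(s')|\le G_u:=\mu^2(u+1)^2(1+\theta)^{2u}.$$
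In particular, $|X_0(x)|\le\mu^2$.

*(iii) Prefixes have few types.* Fix $u\ge1$. The quantity $X_u(x)$ uses the signs at the strings $xa_{\le j}$, $0\le j\le u$. Call level $k$ *high* if $2^k>u$, and *low* otherwise.

At these strings, a high level reads only symbols of $x$. The product of the high-level factors is therefore a sign that depends on $j$ but not on $a$. For $s$ and $s'$ together, this gives $2(u+1)$ signs.

The low-level factors depend on $x$ only through two data. One is its suffix of length $\min\{|x|,2u\}$, which also determines which low levels are present. The other is $|x|$ modulo $2^{k^*+2}\le4u$, where $k^*$ is the largest low level.

A *type* $\tau$ is any choice of such a suffix, such a residue, and $2(u+1)$ signs. The number of types is at most
$$2^{2u+1}\cdot4u\cdot2^{2u+2}=32u\cdot16^u\le2^{9u}.$$
Substituting a fixed type into (4) defines a variable $X_{u,\tau}$ that depends only on the low tables. For every realization of all the tables,
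$$\sup_x|X_u(x)|\le Y_u:=\max_\tau|X_{u,\tau}|.$$

*(iv) Each type concentrates.* Choose $k$ with $2^{k+1}-1\le u\le2^{k+2}-2$. This level is low. The word $\omega_k(xa)$ lies entirely inside $a$, so it is uniform on $2^{2^k}$ values.

The lengths $|x|,\dots,|x|+u$ are distinct modulo $2^{k+2}$. Let $r=(|x|+u)\bmod2^{k+2}$, which is determined by the type. Row $r$ of the table $\sigma_k$ of $s$ then enters $X_{u,\tau}$ only through the factor $s(xa)$. Conditionally on all other entries of the tables of $s$ and $s'$,
$$X_{u,\tau}=\sum_\omega c_\omega\,\sigma_k(r,\omega),\qquad|c_\omega|\le G_u2^{-2^k}.$$
Since $2^k\ge u/4$, we have $\sum_\omega c_\omega^2\le v_u^2$, where $v_u=G_u2^{-u/8}$.

Such a sum of independent signs satisfies $\mathbb Ee^{tX}\le e^{t^2v_u^2/2}$. Averaging over a centred Gaussian $t$ of variance $1/(2v_u^2)$ gives $\mathbb E\exp(X^2/4v_u^2)\le\sqrt2$. Summing over types,
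$$\mathbb E\exp(Y_u^2/4v_u^2)\le2^{10u}.$$
Jensen's inequality now gives $\mathbb E\exp(Y_u^2/\kappa_u^2)\le2$ for $\kappa_u=\sqrt{40u}\,v_u$. The same bound holds for $Y_0=\mu^2$ and $\kappa_0=2\mu^2$.

*(v) Summation.* Put $Y=\sum_{u\ge0}Y_u$ and $\kappa=\sum_{u\ge0}\kappa_u$. Eq. (4) gives the first assertion. Since
$$(1+\theta)^2\,2^{-1/8}\le(33/32)^2\,2^{-1/8}<1,$$
we have $\kappa\le C_0\mu^2$ for an absolute constant $C_0$. Convexity of $t\mapsto e^{t^2}$, with weights $\kappa_u/\kappa$, gives $\mathbb Ee^{Y^2/\kappa^2}\le2$.

Finally, $mY\le\frac{m\kappa}2(1+Y^2/\kappa^2)$. For $m\kappa\le1$, Jensen's inequality yields $\mathbb Ee^{mY}\le(2e)^{m\kappa/2}\le e^{m\kappa}$. ∎

**Step 5 (calls of unlimited length).** Consider an adaptive audit with at most $m$ calls, and include its random choices in the transcript. The transcript likelihood ratio $\Lambda_s$ is the product of the ratios for its calls. Lemma 1 holds for whichever call is chosen next. Conditioning on one call at a time gives
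$$\mathbb E_U[\Lambda_s\Lambda_{s'}]\le(1+Y(s,s'))^m\le e^{mY(s,s')}.\tag{5}$$
For $C_0m\mu^2\le1$, the average alternative therefore has $\chi^2$ divergence from the null at most
$$\mathbb E_U\big[(\mathbb E_s\Lambda_s)^2\big]-1\le e^{C_0m\mu^2}-1 .$$
A successful audit needs $m=\Omega(\mu^{-2})$. With Step 1, this proves the last assertion of the theorem.

**Step 6 (a family of $M$ witnesses).** Let $c\le1/C_0$ be a small absolute constant, let $M\ge2$, and suppose
$$B\le c\min\Big\{\frac{\ln M}{\epsilon\theta^2},\ \frac1{\mu^2}\Big\}.\tag{6}$$
Draw $s_1,\dots,s_M$ independently. By Lemma 1, some realization satisfies
$$\frac1{M(M-1)}\sum_{i\ne j}e^{BY(s_i,s_j)}\le e^{C_0c}.\tag{7}$$
Fix it and give the auditor $\mathcal F=\{f_{s_1},\dots,f_{s_M}\}$. This choice does not depend on the audit. An audit with token budget $B$ makes at most $B$ calls, so (5) applies with $m=B$. Write $\Lambda_i=\Lambda_{s_i}$.

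By convexity and the chain rule, a call of length $L$ has
$$\mathrm{KL}(Q_{s_i}\|U)\le L\,\mathbb E\beta^2\le L\epsilon\theta^2.$$
Hence $\mathbb E_{s_i}\ln\Lambda_i\le c\ln M$. The negative part of $\ln\Lambda_i$ has expectation at most $1/e$ under $Q_{s_i}$, since $t\ln(1/t)\le1/e$. Markov's inequality gives
$$\mathbb P_{s_i}(\Lambda_i>\sqrt M)\le\zeta:=2c+\frac2{\ln M}.$$

Define the truncated average
$$V=\frac1M\sum_i\Lambda_i\,\mathbf 1\{\Lambda_i\le\sqrt M\}.$$
Then $\mathbb E_UV\ge1-\zeta$. The diagonal terms of $\mathbb E_UV^2$ total at most $M^{-1/2}$. By (5) and (7), the other terms total at most $e^{C_0c}$.

The TV distance between the null and the average alternative is $\mathbb E_U(1-\frac1M\sum_i\Lambda_i)_+$. It is at most
$$\mathbb E_U(1-V)_+\le\sqrt{\mathbb E_U(1-V)^2}\le\sqrt{M^{-1/2}+e^{C_0c}-1+2\zeta}.$$
This is below $1/3$ when $c$ is small enough and $M$ exceeds an absolute constant $M_0$. No audit satisfying (6) then succeeds.

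For $M>M_0$, combine this bound with (3), using $\ln(M/\epsilon)=\ln M+\ln(1/\epsilon)$. For $M\le M_0$, Eq. (3) alone suffices. In both cases,
$$B=\Omega\Big(\min\Big\{\frac{\ln(M/\epsilon)}{\epsilon\theta^2},\ \frac1{\mu^2}\Big\}\Big).$$
The two values of $\mu$ give the last two rows of the table. ∎

## S5 Proof of Thm. 3 (unmixing)

**Step 1 (observable moments).** Fix symbols $a,b,c$. As functions of the random backend, put
$$Z_1=p_J(a\mid x),\qquad Z_2=p_J(b\mid xa),\qquad Z_3=p_J(c\mid xab).$$
Write $Z_i=z_i+d_i\xi$. Here $z_i=\mathbb EZ_i$, $d_i$ is the value under $R$ minus the value under $P$, and $\xi=\mathbf 1\{p_J=R\}-\epsilon$. With $v=\epsilon(1-\epsilon)$, we have $\mathbb E\xi=0$, $\mathbb E\xi^2=v$ and $\mathbb E\xi^3=v(1-2\epsilon)$.

The expectation of any product of *consecutive* $Z_i$ is a response probability for a call of length at most three. The following quantities, which are Boolean cumulants (Speicher and Woroudi 1997), are therefore observable:
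$$\begin{aligned}
k_{12}&=\mathbb EZ_1Z_2-z_1z_2=vd_1d_2,\\
k_{23}&=\mathbb EZ_2Z_3-z_2z_3=vd_2d_3,\\
k_{123}&=\mathbb EZ_1Z_2Z_3-z_1\mathbb EZ_2Z_3-z_3\mathbb EZ_1Z_2+z_1z_2z_3\\
&=\mathbb E[(Z_1-z_1)Z_2(Z_3-z_3)]=vd_1d_3\big(z_2+(1-2\epsilon)d_2\big).
\end{aligned}$$
Put $g=vd_1^2$ and $h=(1-2\epsilon)d_1$. These depend on $a$ but not on $b$ or $c$. Whenever $k_{23}\ne0$,
$$\frac{k_{123}\,k_{12}}{k_{23}}=g\,z_2+h\,k_{12}.\tag{8}$$

**Step 2 (inversion).** Suppose $d_1\ne0$. The TV assumption gives symbols $b_+$ and $b_-$ with $d_2(b_+)\ge\Delta/n$ and $d_2(b_-)\le-\Delta/n$. For each of them, choose $c$ with $|d_3|\ge\Delta/n$. Then $|k_{23}|\ge\epsilon_0\Delta^2/(2n^2)$.

The two instances of (8) form a linear system for $(g,h)$, with determinant
$$vd_1\big[z_2(b_+)d_2(b_-)-z_2(b_-)d_2(b_+)\big].$$
The first product in the bracket is nonpositive. Also $z_2(b_-)\ge(1-\epsilon)P(b_-\mid xa)\ge\Delta/(2n)$. The determinant thus has magnitude at least $\epsilon_0|d_1|\Delta^2/(4n^2)$.

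Solve for $g$ and $h$. Since $h^2+4g=d_1^2$ and $\epsilon<1/2$,
$$d_1=\operatorname{sign}(h)\sqrt{h^2+4g},\qquad\epsilon=\tfrac12(1-h/d_1),$$
$$P(a\mid x)=z_1-\epsilon d_1,\qquad R(a\mid x)=z_1+(1-\epsilon)d_1 .$$

**Step 3 (stability).** We may assume $\eta\le\Delta/n$. Here "polynomial" refers to $n$, $1/\epsilon_0$, $1/\Delta$ and $1/\eta$. Consider two admissible triples $(\epsilon,P,R)$ whose probabilities $Q_\epsilon(y\mid xx')$ agree within $\zeta\le\eta/3$ whenever $|x'|+|y|\le3$. Fix $a$.

Suppose one triple has $|d_1|\ge\eta/3$, and choose the symbols of Step 2 for that triple. The inversion uses a fixed number of arithmetic operations, one square root and one sign. Its denominators and its radicand are at least an inverse polynomial in magnitude. So is the argument of the sign, because $|h|\ge2\epsilon_0|d_1|$.

The inversion is therefore defined, with a polynomial Lipschitz constant, on a neighbourhood of inverse-polynomial radius. For a sufficiently small inverse polynomial $\zeta$, it applies to the other triple too. The two values of each of $\epsilon$, $P(a\mid x)$ and $R(a\mid x)$ then differ by at most $\eta$.

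If instead both triples have $|d_1|<\eta/3$, each has $P(a\mid x)$ and $R(a\mid x)$ within $\eta/3$ of its own $z_1$. The corresponding values again differ by at most $\eta$. Some $a$ has $|d_1|\ge\Delta/n$, so the first case occurs at least once and controls $\epsilon$.

**Step 4 (sampling).** There are $1+n+n^2$ relevant prefixes. By Hoeffding's inequality, $O(\zeta^{-2}\ln(n/\delta))$ calls at each estimate all the required probabilities within $\zeta/2$, with probability at least $1-\delta$. Return any admissible triple that fits the estimates within $\zeta/2$. On this event the true triple fits, so Step 3 applies. ∎

## S6 Proof of Prop. 4 (several diluents)

Let tildes denote the second gateway. For each splitting $x=x'x''$,
$$Q(x''z\mid x')=\sum_jw_j\,p_j(x''\mid x')\,\pi_j(z).$$
By assumptions 1 and 2, these functions of $z$ span the $K$-dimensional space spanned by the $\pi_j$. They also lie in the span of the $\tilde\pi_k$. The second gateway therefore has exactly $K$ backends, and $\tilde\pi_k=\sum_jC_{kj}\pi_j$ for an invertible matrix $C$.

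Evaluating this identity at $zy$ gives
$$\tilde\pi_k(z)\,\tilde p_k(y\mid xz)=\sum_jC_{kj}\,\pi_j(z)\,p_j(y\mid xz).$$
By positivity and assumption 2, the right side is a nonzero function of $y$. Hence $\tilde\pi_k(z)>0$.

Substitute into $\sum_k\tilde w_k\tilde p_k(\cdot\mid xz)=\sum_jw_jp_j(\cdot\mid xz)$ and compare coefficients:
$$\sum_kC_{kj}\frac{\tilde w_k}{\tilde\pi_k(z)}=\frac{w_j}{\pi_j(z)}.\tag{9}$$
Invert $C$ and multiply by $\tilde\pi_k(z)$. For every $z$,
$$\tilde w_k=\sum_{i,j}C_{ki}\,(C^{-1})_{jk}\,w_j\,\frac{\pi_i(z)}{\pi_j(z)}.$$
Assumption 3 forces $C_{ki}(C^{-1})_{jk}=0$ for all $i\ne j$.

For each $k$, choose $j$ with $(C^{-1})_{jk}\ne0$. Row $k$ of $C$ is then supported on $j$, and evaluation at the empty string gives $C_{kj}=1$. Thus $C$ is a permutation matrix, and (9) identifies the weights. ∎
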